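\documentclass[11pt]{article}
\usepackage[a4paper, total={6.7in, 8.7in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{method}{Method}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{exam}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\PG}{\mathcal P_{\mathrm{GSS}}}
\newcommand{\NG}{\mathcal N_{\mathrm{GSS}}}
\newcommand{\bu}{\bm u}
\newcommand{\re}{\mathfrak R}
\newcommand{\diag}{\mathrm{diag}}

\title{A Short Convergence Proof for the Generalized Shift-Splitting Method for Double Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
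\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Ahmad and Khatun for the generalized shift-splitting (GSS) iterative method for double saddle point problems. The two leading diagonal blocks are assumed to have positive definite symmetric parts, the first constraint block to have full row rank, and the shift to be symmetric positive definite. One Rayleigh quotient then shows that every eigenvalue $\mu$ of the preconditioned matrix satisfies $\re(1/\mu)>\omega$, where $\omega>0$ is the splitting parameter. This gives convergence for $\omega\ge 1/2$. A zero diagonal entry shows that the threshold in the original theorem is never below $1/2$, so that theorem follows in full. No rank condition on the second constraint block is needed.
\end{abstract}

\section{Introduction}

For positive integers $n$, $m$ and $l$, consider the double saddle point problem (DSPP)
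\begin{equation}\label{DSPP}
\B\bu:=\begin{bmatrix}A&0&B^T\\ 0&D&C\\ -B&-C^T&0\end{bmatrix}
\begin{bmatrix}x\\ y\\ z\end{bmatrix}=\bm b,
\end{equation}
with $A\in\R^{n\times n}$, $D\in\R^{l\times l}$, $B\in\R^{m\times n}$ and $C\in\R^{l\times m}$. We assume throughout that $B$ has full row rank and that $A$ and $D$ have positive definite symmetric parts. Such systems occur in PDE-constrained optimization \cite{RDW} and in incompressible flow \cite{BenziGuo}; see \cite{BG} for a recent account.

The shift-splitting (SS) iteration is due to Bai, Yin and Su \cite{BYS}. It was adapted to two-by-two block saddle point problems in \cite{CDN,SMH1}, and to block tridiagonal three-by-three problems in \cite{Cao,PESS}. For \eqref{DSPP}, Ahmad and Khatun \cite{AK} introduced the generalized SS (GSS) method, whose preconditioner is $\Theta+\omega\B$. Here $\omega>0$, and $\Theta$ is block diagonal and symmetric positive definite (SPD). Their main result \cite[Theorem 4.1]{AK}, stated for $C$ of full row rank, is that the method converges whenever
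\begin{equation}\label{threshold}
\omega\ge\max\left\{\frac12-\frac{\lambda_{\min}(\widetilde\Theta)}{\vartheta(\Theta^{-1}\B)^2},\,0\right\},
\qquad \widetilde\Theta=\frac{\Theta^{-1}\B+\B^T\Theta^{-1}}{2}.
\end{equation}
They also note that $\omega\ge1/2$ suffices \cite[Remark 4.1]{AK}. Their proof follows the plan of \cite{PESS}. It establishes that $\B$ is nonsingular and positive stable, and transfers stability to $\Theta^{-1}\B$ through $\Theta^{-1/2}$. After excluding two exceptional values, it relates the spectrum of $\Theta^{-1}\B$ to that of the iteration matrix by a fractional linear map. It ends with estimates of real parts and moduli.

Merging $x$ and $y$ makes \eqref{DSPP} a two-by-two block problem, and the shortest earlier arguments known to us concern that form with $\omega=1/2$. Salkuyeh, Masoudi and Hezari \cite[Theorem 1]{SMH2} treat scalar shifts. Salkuyeh and Rahimian \cite[Lemmas 2, 3 and Theorem 1]{SR} treat block diagonal SPD shifts for singular problems. Both proofs deal with the eigenvalues $\pm1$ separately, substitute one block equation into the other, and apply a Cayley transform. Masoudi and Salkuyeh \cite[Theorem 3.2]{MS} give an eigenvector criterion for a wider class of splittings that includes the case $\omega=1/2$. It is derived by scaling with the square root of the shift, and must then be verified for the matrix at hand.

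We work instead with the Rayleigh quotient of the pair $(\B,\Theta+\omega\B)$. Its denominator never vanishes, and its reciprocal is $\omega$ plus a single fraction. The contributions of this paper are as follows.
\begin{itemize}
\item We prove convergence for all $\omega\ge1/2$ and arbitrary $C$ in a few lines. The proof needs no stability lemma, matrix square root, exceptional eigenvalue or elimination between block rows.
\item We observe that \eqref{threshold} implies $\omega\ge1/2$. This yields the theorem of \cite{AK} in full, including equality in \eqref{threshold}, with no eigenvalue estimates for $\Theta^{-1}\B$.
\item The same quotient places the spectra of the two relaxed GSS preconditioned matrices of \cite{AK} in a disc, without symmetry of $A$ or $D$.
\end{itemize}

The ingredients are classical; our contribution is their shorter arrangement. The formula for $\re(\bu^*\B\bu)$ used below is standard \cite[Lemma 1.1]{BenziGolub}, and the earlier proofs also have to rule out eigenvectors with $x=0$ and $y=0$. Testing a splitting against an eigenvector is the usual way to prove the Householder--John theorem \cite{Iserles}. Quotients like ours appear for real eigenvalues in \cite[Proposition 4.1]{PESS} and for a Schur complement in \cite[Theorem 3]{SR}. Finally, the GSS iteration is the theta method with unit step for $\Theta\bu'+\B\bu=\bm b$, and $\omega\ge1/2$ is the familiar range of A-stability of that method \cite{Iserles}.

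Section \ref{sec:B} records the one property of $\B$ that we need, and Section \ref{sec:GSS} recalls the method. Section \ref{sec:conv} proves the convergence theorem. Section \ref{sec:relaxed} treats the relaxed variants, and Section \ref{sec:end} concludes.

\medskip
\noindent\textbf{Notation.} We write $\sigma(M)$ for the spectrum of a square matrix $M$, $\vartheta(M)$ for its spectral radius, and $M_H=(M+M^T)/2$. The least eigenvalue of a symmetric $M$ is $\lambda_{\min}(M)$. The real part is $\re(\cdot)$, and $^*$ is the conjugate transpose. A vector $\bu\in\C^{n+l+m}$ always has blocks $x,y,z$ as in \eqref{DSPP}. The only outside result that we use is that $M^k\to0$ if and only if $\vartheta(M)<1$ \cite[Chapter 1]{Saad}.

\section{Solvability of the DSPP and a property of the matrix $\B$}\label{sec:B}

\begin{proposition}\label{prop}
Let $A_H$ and $D_H$ be positive definite, let $B$ have full row rank, and let $0\ne\bu\in\C^{n+l+m}$.
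\begin{itemize}
\item[(i)] If $x\ne0$ or $y\ne0$, then $\re(\bu^*\B\bu)>0$.
\item[(ii)] If $x=0$ and $y=0$, then $\bu^*\B\bu=0$ but $\B\bu\ne0$.
\end{itemize}
In both cases $\B\bu\neq0$, so $\B$ is nonsingular.
\end{proposition}

\begin{proof}
Since $\B_H=\diag(A_H,D_H,0)$, we have $\re(\bu^*\B\bu)=x^*A_Hx+y^*D_Hy$, which gives (i). In case (ii), the blocks of $\B\bu$ are $B^Tz$, $Cz$ and $0$. Hence $\bu^*\B\bu=0$, and $B^Tz\ne0$ because $z\ne0$.
\end{proof}

\section{The GSS iterative method and preconditioner}\label{sec:GSS}

Fix $\alpha,\beta,\tau,\omega>0$ and SPD matrices $P\in\R^{n\times n}$, $Q\in\R^{l\times l}$ and $R\in\R^{m\times m}$. The splitting of \cite[(3.1)]{AK} is $\B=\PG-\NG$, where
\begin{equation}\label{splitting}
\Theta=\diag(\alpha P,\beta Q,\tau R),\qquad \PG=\Theta+\omega\B,\qquad \NG=\Theta-(1-\omega)\B .
\end{equation}

\begin{method}[GSS iterative method \cite{AK}]
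Starting from any $\bu^{(0)}$, solve
\[
\PG\bu^{(k+1)}=\NG\bu^{(k)}+\bm b,\qquad k=0,1,2,\ldots.
\]
\end{method}

We show below that $\PG$ is nonsingular. The error then satisfies
\begin{equation}\label{error}
\bu^{(k)}-\B^{-1}\bm b=\G^k\bigl(\bu^{(0)}-\B^{-1}\bm b\bigr),\qquad \G=\PG^{-1}\NG=I-\PG^{-1}\B .
\end{equation}

\section{Convergence analysis of the GSS iterative method}\label{sec:conv}

The following statement contains Theorem 4.1 and Remark 4.1 of \cite{AK}.

\begin{theorem}\label{main}
Let $A_H$ and $D_H$ be positive definite, let $B$ have full row rank, and let $C$ be arbitrary. Let $\alpha,\beta,\tau,\omega>0$ and let $P,Q,R$ be SPD. Then $\PG$ is nonsingular. If $\omega\ge1/2$, and in particular if \eqref{threshold} holds, the GSS iterative method converges to the unique solution of \eqref{DSPP} from every initial guess.
\end{theorem}

\begin{proof}
For $\bu\ne0$ put $s=\bu^*\Theta\bu>0$ and $t=\bu^*\B\bu$. Proposition \ref{prop} gives $\re(t)\ge0$. Hence $\bu^*\PG\bu=s+\omega t\ne0$, and $\PG$ is nonsingular.

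Now let $(\mu,\bu)$ be an eigenpair of $\PG^{-1}\B$. Multiplying $\B\bu=\mu\PG\bu$ by $\bu^*$ gives
\[
\mu=\frac{t}{s+\omega t}.
\]
Since $\B$ is nonsingular, $\mu\ne0$, and so $t\ne0$. We are therefore in case (i) of Proposition \ref{prop}, and
\begin{equation}\label{key}
\re\Bigl(\frac1\mu\Bigr)=\omega+\frac{s\,\re(t)}{|t|^2}>\omega .
\end{equation}
If $\omega\ge1/2$, this gives $2\,\re(\mu)>|\mu|^2$, that is, $|1-\mu|<1$. Thus $\vartheta(\G)<1$, and the error \eqref{error} tends to zero.

Finally, the $(3,3)$ block of $\Theta^{-1}\B$ is zero. The symmetric matrix $\widetilde\Theta$ therefore has a zero diagonal entry, so $\lambda_{\min}(\widetilde\Theta)\le0$. Hence \eqref{threshold} implies $\omega\ge1/2$.
\end{proof}

This completes the proof of the main result; nothing below is needed for it. We first read off the clustering of the spectrum. The disc below is the analogue of \cite[(21)]{SR}, and the last assertion is \cite[Theorem 4.2]{AK}.

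\begin{corollary}\label{disc}
Under the assumptions of Theorem \ref{main}, for every $\omega>0$, each $\mu\in\sigma(\PG^{-1}\B)$ satisfies
\begin{equation}\label{eq:disc}
\Bigl|\mu-\frac1{2\omega}\Bigr|<\frac1{2\omega}.
\end{equation}
If $\omega\ge1/2$, then $|\mu-1|<1$.
\end{corollary}

\begin{proof}
Both \eqref{key} and \eqref{eq:disc} say that $\omega|\mu|^2<\re(\mu)$. The last assertion was shown in the proof of Theorem \ref{main}.
\end{proof}

\begin{remark}\label{exact}
The shortcut does not lose the exact spectral criterion \cite[(4.8)]{AK}; see also \cite[Theorem 3.1]{PESS}. Since $\B^{-1}\PG=\omega I+\B^{-1}\Theta$, the numbers $1/\mu$ are precisely $\omega+1/\theta$ with $\theta\in\sigma(\Theta^{-1}\B)$. Also, $|1-\mu|<1$ is equivalent to $\re(1/\mu)>1/2$. So, for any $\omega>0$, the method converges from every initial guess if and only if
\begin{equation}\label{eq:exact}
\omega+\re(1/\theta)>\tfrac12\qquad\text{for all }\theta\in\sigma(\Theta^{-1}\B).
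\end{equation}
\end{remark}

For each fixed $\B$ and $\Theta$, criterion \eqref{eq:exact} admits some $\omega<1/2$, whereas \eqref{threshold} never does. No constant below $1/2$ works for all problems, as the next example shows.

\begin{exam}
Given $0<\omega<1/2$, put $\varepsilon=2-4\omega\in(0,2)$. Take $n=m=l=1$, $A=D=\varepsilon$, $B=C=1$ and $\Theta=I$. If $\theta^2-\varepsilon\theta+2=0$, then $[1,1,\theta-\varepsilon]^T$ is an eigenvector of $\B$ with eigenvalue $\theta$. The two roots are nonreal, with $\re(\theta)=\varepsilon/2$ and $|\theta|^2=2$. Hence $\omega+\re(1/\theta)=\omega+\varepsilon/4=1/2$, and \eqref{eq:exact} fails.
\end{exam}

\section{Two relaxed variants of the GSS preconditioner}\label{sec:relaxed}

The relaxed preconditioners RGSS-I and RGSS-II of \cite{AK} are $\mathcal P_1=\Theta_1+\omega\B$ and $\mathcal P_2=\Theta_2+\omega\B$, where
\[
\Theta_1=\diag(0,\beta Q,\tau R),\qquad \Theta_2=\diag(0,0,\tau R).
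\]
The eigenvalue bounds given there assume that $A$ and $D$ are SPD. Our quotient gives a coarse bound that needs no symmetry.

\begin{theorem}
Under the assumptions of Theorem \ref{main}, let $\omega>0$ and $j\in\{1,2\}$. Then $\mathcal P_j$ is nonsingular, and each eigenvalue $\mu$ of $\mathcal P_j^{-1}\B$ either equals $1/\omega$ or satisfies \eqref{eq:disc}. Moreover, $\vartheta(I-\mathcal P_j^{-1}\B)<1$ if and only if $\omega>1/2$.
\end{theorem}

\begin{proof}
For $\bu\ne0$ put $s=\bu^*\Theta_j\bu\ge0$ and $t=\bu^*\B\bu$. In case (i) of Proposition \ref{prop} we have $\re(t)>0$. In case (ii) we have $t=0$ and $s=\tau z^*Rz>0$. Either way $s+\omega t\ne0$, so $\mathcal P_j$ is nonsingular.

For an eigenpair $(\mu,\bu)$ we again have $\mu=t/(s+\omega t)\neq0$, so $\re(t)>0$ and $1/\mu=\omega+s/t$. If $s=0$, then $\mu=1/\omega$. If $s>0$, then $\re(1/\mu)>\omega$, which is \eqref{eq:disc}. In both cases $\omega>1/2$ gives $\re(1/\mu)>1/2$, that is, $|1-\mu|<1$.

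Conversely, any $\bu\neq0$ with $y=0$ and $z=0$ satisfies $\mathcal P_j\bu=\omega\B\bu$. Thus $1/\omega$ is an eigenvalue, and $|1-1/\omega|\ge1$ when $\omega\le1/2$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

When $A_H$ and $D_H$ are positive definite and $B$ has full row rank, convergence of the GSS method for $\omega\ge1/2$ follows from the identity $1/\mu=\omega+\bu^*\Theta\bu/\bu^*\B\bu$. This argument applies to any SPD shift $\Theta$. The block diagonal form of $\Theta$ is used only to deduce $\omega\ge1/2$ from \eqref{threshold}. The disc of Section \ref{sec:relaxed} is a first answer to the question in \cite{AK} about spectral bounds for the relaxed preconditioners with nonsymmetric diagonal blocks. It does not bound the eigenvalues away from zero, which would require quantitative information on the blocks.

\end{document}
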